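# The Bit Cost of Localizing Many Far-Field Sources with Few Sensors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many bits $Q$ sensors must exchange to locate $K$ simultaneous sources among $N$ candidate bearings. We consider independent Gaussian far-field sources of equal power, placed uniformly at random on the grid, with many more sources than sensors. Under explicit incoherence conditions, we show that finding all but a vanishing fraction of the sources costs

$$(1+o(1))\,\frac{(1+\sigma^2)^2K^2}{Q-1}\,\log_2\frac NK\quad\text{bits},$$

where $\sigma^2\ge 0$ is the ratio of noise power to total source power. The lower bound allows arbitrary interaction and arbitrarily long recordings. A polynomial-time protocol that uses local dictionaries attains it. We verify the conditions for sensors scattered in a sufficiently large disk when $K\le N^{1/5}$ and $2\le Q\le K/\log^5N$. One frequency suffices if $Q\ge2\sqrt K\log^2N$, and randomly chosen frequencies cover smaller $Q$.

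**Keywords:** Localization, bearing estimation, spatial sparsity, communication complexity, sensor networks.

## 1. INTRODUCTION

Communication is often the scarcest resource in a sensor network. Cevher, Boufounos, Baraniuk, Gilbert and Strauss [1], building on [2], proposed to save it through spatial sparsity. Each sensor forms a *local dictionary* from delayed copies of its own recording and fits it to random projections received from the others. The restricted isometry property then suggests that $O(K\log(N/K))$ projections suffice [1, Sect. 6.2].

However, that dictionary is made from a mixture of all $K$ sources, and a delay that aligns one source misaligns the rest. Does spatial sparsity still govern the communication cost, or does this mutual interference impose a price that no protocol can avoid?

We determine the price, including its leading constant, for equal-power Gaussian far-field sources and incoherent arrays with far fewer sensors than sources. It is

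$$B_0=\frac{(1+\sigma^2)^2K^2}{Q-1}\log_2\frac NK \tag{1}$$

bits in total. In this regime, (*i*) the cost is quadratic in $K$ even without sensor noise, (*ii*) adding sensors lowers the *total* traffic, and (*iii*) $O(K\log(N/K))$ bits per sensor cannot suffice if $Q=o(\sqrt K)$. The experiments in [1] have fewer sources than sensors and lie outside this regime.

We state the model and the incoherence conditions in Sect. 3. We prove the lower bound in Sect. 4 by hiding one source in the interference created by the others. We show in Sect. 5 that local dictionaries attain the bound if the reference sensor speaks first and names the frames that the others should report. We specialize to the random disk array of [1, Sect. 8] in Sect. 6.

**Prior Work.** Hadar and Shayevitz [3] estimate a correlation by transmitting the index of the largest sample. Weiss, Kochman and Wornell [4] apply this extremum encoding to the delay of one source between two sensors. Our encoder uses the same idea. Weiss [5] studies the accuracy of single-source localization under rate constraints.

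The closest lower bound is that of Hadar, Liu, Polyanskiy and Shayevitz [6], which builds on [7]. They show that two parties with $\rho$-correlated data gain at most $\rho^2$ bits of divergence from independence per bit exchanged. Merging our sensors into two parties creates a correlation of order $Q\rho$ and would lose a factor of order $Q$. We therefore prove a $Q$-party inequality, adapting their reduction and their device of revealing two inputs in opposite orders. Communication bounds for covariance estimation appear in [8], which treats interaction between two agents, and in [9], which treats sparsity with simultaneous messages.

Without communication constraints, second-order statistics can identify more sources than sensors [10]. For independently redrawn measurement matrices, the sample complexity scales as $(K/Q)^2$ times a logarithm [11]. Such results give no lower bound on bits when sensors may record indefinitely and choose what to report.

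## 2. PROBABILISTIC BACKGROUND

We write $\log$ for the natural logarithm, and measure entropy $H$, mutual information $I$ and divergence $D$ in nats. The symbol $\preceq$ denotes the positive semidefinite order.

Besides the usual Hoeffding and Bernstein inequalities, we use two bounds for a sum of $k$ items sampled without replacement from a finite family.

- If the items lie in $[-\mu,\mu]$, the sum differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2k\mu^2)}$ [12].
- Let the items be $Q\times Q$ positive semidefinite matrices of norm at most $Q$, whose average has spectrum in $[1-\nu,1+\nu]$. For $0<t<1$, the sum has spectrum in $[(1-t)(1-\nu)k,(1+t)(1+\nu)k]$ except with probability at most $2Qe^{-t^2(1-\nu)k/(3Q)}$ [13, Theorem 2.2].

## 3. LOCALIZATION UNDER A BIT BUDGET

### 3.1 Signals and Sensors

The source set $S$ is a uniformly random $K$-subset of $\{1,\dots,N\}$. There are $Q\ge2$ sensors, each recording $T$ frames at $F$ frequencies. Propagation at frequency $f$ is described by a known $Q\times N$ matrix $\Psi^f$ with columns $\psi^f_j$. Its entries have modulus one, which is the far-field assumption. Sensor $q$ observes coordinate $q$ of

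$$Z(f,t)=\frac1{\sqrt K}\sum_{j\in S}\psi_j^f\,Y_j(f,t)+\sigma W(f,t).$$

The $Y_j(f,t)$ and $W_q(f,t)$ are independent standard circular complex Gaussians, independent of $S$. Each sensor receives power $s^2=1+\sigma^2$. For a set $A$ of bearings, put

$$\Sigma_A^f=\frac1K\sum_{j\in A}\psi_j^f\psi_j^{f*}+\sigma^2I.$$

In all limits, $N\to\infty$, $N/K\to\infty$, $K\ge\log N$, and $\sigma\ge0$ is fixed.

### 3.2 Protocols

The sensors broadcast at most $B$ bits in total. Earlier bits and shared random seeds determine who speaks next and when to stop. Each bit may also depend on the speaker's entire recording and private seed. The output is a $K$-set $\widehat S$ determined by the transcript and the seeds. Its *accuracy* is $\alpha=\mathbb E|\widehat S\cap S|/K$.

This model includes transmission to a fusion center. It also covers decisions made at a sensor from its private data, since announcing the decision takes $\lceil\log_2\binom NK\rceil=o(B_0)$ bits when $Q=o(K)$.

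### 3.3 Local Dictionaries and Incoherence

Gaussian regression gives, for $q\ne p$ and a single frame at frequency $f$,

$$\mathbb E[Z_q\mid Z_p,S]=\frac1{Ks^2}\sum_{j\in S}\Psi^f_{qj}\overline{\Psi^f_{pj}}\,Z_p. \tag{2}$$

The summands are the atoms of sensor $p$'s local dictionary in [1]. Thus the conditional mean is exactly $K$-sparse in that dictionary, but its coefficients are only $1/(Ks^2)$.

A *schedule* is a list of pairs $(p_i,f_i)$, $i=1,\dots,m$, each naming a leader and a frequency. Define

$$\phi_{iq}(j)=\Psi^{f_i}_{qj}\overline{\Psi^{f_i}_{p_ij}},\qquad G_{jl}=\frac1{m(Q-1)}\operatorname{Re}\sum_{i=1}^m\sum_{q\ne p_i}\overline{\phi_{iq}(j)}\,\phi_{iq}(l).$$

Note that $G_{jj}=1$. We use two incoherence conditions.

**(I1)** $\nu:=\max_f\|N^{-1}\Psi^f\Psi^{f*}-I\|\to0$, and $Q\log(QF)=o(K)$.

**(I2)** Some schedule satisfies $mQ\log K=o(B_0)$ and $\mu^2K\log N\to0$, where $\mu=\max_{j\ne l}|G_{jl}|$.

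LEMMA 1. *Under (I1), if $A$ is a uniformly random set of size $K$ or $K-1$, then $\max_f\|\Sigma_A^f-s^2I\|\to0$ in probability.*

PROOF. Apply the matrix bound of Sect. 2 to the matrices $\psi_j^f\psi_j^{f*}$ and sum over $f$. For each fixed $t$, the total failure probability $2QFe^{-t^2(1-\nu)(K-1)/(3Q)}$ tends to zero. □

In particular, the residual in (2) carries almost all the power of $Z_q$, even when $\sigma=0$.

## 4. THE COST OF INTERFERENCE

With the seeds fixed, the recordings that produce a given transcript form a rectangle $A_1\times\dots\times A_Q$. The following lemma, proved in Appendix A, limits what such a partition can reveal.

LEMMA 2. *Let $X\in\mathbb R^{Q\times n}$ have rows $X_1,\dots,X_Q$ and independent centered Gaussian columns with unit variances. Under $P$, distinct entries in a column have correlation $\rho$, where $0<Q\rho\le1/32$. Under $\bar P$, they are independent. Partition $(\mathbb R^n)^Q$ into finitely many measurable rectangles, and let $\Pi$ label the one containing $X$. Then*

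$$D(P_\Pi\|\bar P_\Pi)\le\big(1+C_0(Q\rho)^{1/5}\big)(Q-1)\rho^2\,H_P(\Pi),$$

*where $C_0$ is an absolute constant.*

THEOREM 1. *Let $N\ge2K$ and $\lambda>0$. Let $\beta$ be the probability that a uniformly random $(K-1)$-set $A$ violates $\Sigma_A^f\succeq\lambda I$ for some $f$. Put $\rho=1/(1+K\lambda)$ and suppose $Q\rho\le1/32$. For every $T$, every $B$-bit protocol of accuracy $\alpha$ satisfies*

$$\big(1+C_0(Q\rho)^{1/5}\big)(Q-1)\rho^2B\ \ge\ (\alpha-\beta)\log_2\frac{N-K+1}K-1. \tag{3}$$

*In particular, under (I1), $\alpha\le(1+o(1))B/B_0+o(1)$ uniformly over protocols.*

PROOF. Generate $S$ as $A\cup\{j\}$, where $A$ is a uniform $(K-1)$-set and $j$ is uniform outside $A$. Then $\alpha=\mathbb E\,\alpha_A$, where $\alpha_A=\Pr(j\in\widehat S\mid A)$.

Fix an $A$ with $\Sigma_A^f\succeq\lambda I$ for all $f$. We realize the data $Z$, and define comparison data $\bar Z$, by

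$$Z=Z^0+K^{-1/2}\psi_j^fY_j+\sqrt\lambda\,W',\qquad \bar Z=Z^0+\sqrt{\lambda+1/K}\;W'.$$

Here $Z^0(f,t)$ has covariance $\Sigma_A^f-\lambda I$, $W'(f,t)$ is standard, and all these circular Gaussians are independent.

Condition also on $j$, $Z^0$ and all seeds. At sensor $q$, apply the invertible local map

$$z\mapsto\sqrt{2/(\lambda+1/K)}\;\overline{\Psi^f_{qj}}\,(z-Z_q^0).$$

Taking real and imaginary parts turns the laws of $Z$ and $\bar Z$ into $P$ and $\bar P$ of Lemma 2, with $n=2FT$. There are at most $2^B$ transcripts. Hence the divergence between the two transcript laws, in bits, is at most the left side of (3), which we denote by $\Lambda$.

By data processing and convexity, $\Lambda$ also bounds the binary divergence between $\alpha_A$ and the corresponding probability $\bar\alpha_A$ under $\bar Z$. Given $A$, the data $\bar Z$ are independent of $j$, so $\bar\alpha_A\le K/(N-K+1)$. The binary divergence is at least $\alpha_A\log_2(1/\bar\alpha_A)-1$. Therefore

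$$\alpha_A\log_2\frac{N-K+1}{K}\le\Lambda+1.$$

Averaging over these sets $A$ gives (3). Under (I1), Lemma 1 allows $\lambda=s^2-o(1)$ with $\beta\to0$, and then $Q\rho\to0$. □

If $\sigma>0$, we can always take $\lambda=\sigma^2$ and $\beta=0$. Thus, when $Q=o(K)$, *every* far-field geometry requires $(1-o(1))\sigma^4K^2\log_2(N/K)/(Q-1)$ bits to achieve $\alpha\to1$.

## 5. ATTAINING THE BOUND WITH LOCAL DICTIONARIES

In (2), the sparse part is proportional to $Z_p$, while the residual is independent of $Z_p$. The leader can therefore amplify the sparse part, for all sources and all listeners at once, by selecting frames in which its own sample is large. The listeners add up the selected samples before replying, which makes their share of the traffic negligible.

Fix $\epsilon\in(0,1)$ and a schedule as in (I2). Put

$$b=\lceil\log_2K\rceil,\qquad L=\Big\lceil\frac{(1+\epsilon/2)B_0}{mb}\Big\rceil .$$

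```
                Algorithm: Select and Sum

For i = 1,...,m {
   take L unused blocks of 2^b frames at frequency f_i,
   in each block, leader p_i finds its sample with the largest
      real part and broadcasts the b-bit index,
   each sensor q adds its samples at these L frames to get V_iq,
   each sensor broadcasts V_iq, with real and imaginary parts
      clipped to [-K^5, K^5] and rounded to multiples of K^-3. }
Output the K bearings with the largest scores (4).
```

**Figure 1: The localization protocol.**

With $\bar G_j=(N-1)^{-1}\sum_{l\ne j}G_{jl}$, the score of bearing $j$ is

$$\widehat\theta_j=\frac{Ks^2}{m(Q-1)}\operatorname{Re}\sum_{i=1}^m\sum_{q\ne p_i}\overline{\phi_{iq}(j)}\,\frac{V_{iq}}{V_{ip_i}}-K\bar G_j, \tag{4}$$

evaluated at the broadcast values. If a denominator vanishes, the output is arbitrary. All leaders can speak before anyone replies, so two communication stages suffice. Appendix B proves the following guarantee.

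THEOREM 2. *Under (I1) and (I2), for large $N$, Select and Sum uses at most $(1+\epsilon)B_0$ bits and $O(KB_0)$ frames, and runs in polynomial time. Its accuracy tends to one. If also $\log K=o(\log N)$, then $\Pr(\widehat S=S)\to1$.*

## 6. SPECIAL CASE: SENSORS SCATTERED IN A DISK

Let $\mathbf n_j=(\cos(2\pi j/N),\sin(2\pi j/N))$. Place sensors $\mathbf x_1,\dots,\mathbf x_Q$ independently and uniformly in a disk of radius $R$, measured in wavelengths, and set

$$\Psi^f_{qj}=\exp(2\pi i\,\kappa_f\,\mathbf x_q\cdot\mathbf n_j).$$

We consider two configurations.

**(a) One frequency.** $F=1$, $\kappa_1=1$, $R\ge K^2N$, and $Q\ge2\sqrt K\log^2N$. The dictionary and the aperture condition are those of [1, Sect. 8 and Lemma 1].

**(b) Many frequencies.** $K\log^4N\le F\le K^2$, $R\ge N^4$, and the $\kappa_f$ are uniform on $[1,2]$, independent of each other and of the positions.

THEOREM 3. *Let $K\le N^{1/5}$ and $2\le Q\le K/\log^5N$, and fix $\sigma\ge0$ and $\epsilon\in(0,1)$. In either configuration, the following hold uniformly on a set of deployments whose probability tends to one.*

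1. *Every protocol with at most $(1-\epsilon)B_0$ bits has accuracy at most $1-\epsilon+o(1)$, regardless of the recording length.*
2. *With $O(KB_0)$ frames, Select and Sum has accuracy $1-o(1)$ using at most $(1+\epsilon)B_0$ bits. If $\log K=o(\log N)$, it recovers $S$ exactly with probability $1-o(1)$.*

Appendix C verifies (I1) and (I2), so that Theorems 1 and 2 apply. We have not optimized the apertures or the logarithmic factors in these hypotheses.

## 7. CONCLUSIONS

For an incoherent far-field array with far fewer sensors than equal-power Gaussian sources, localization costs asymptotically $(1+\sigma^2)^2K/(Q-1)$ times as many bits as describing the answer. Interaction and long recordings cannot remove this factor, and local dictionaries with leader-selected frames attain it. The results are asymptotic and assume on-grid sources. They leave open the cost for unequal powers, for near-field attenuation, and for $Q$ comparable to $K$.

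## Appendix A: Proof of Lemma 2

Discard the null rectangles and denote the others by $A^\pi=\prod_qA_q^\pi$. Write $H=H_P(\Pi)$ and set

$$\eta=(Q\rho)^{1/5}\le\tfrac12,\qquad r=(1+2\eta)\rho,\qquad\delta=Qr .$$

Then $\delta\le2\eta^5\le\eta/2$ and $r\le\eta/4$. Rescale $X$ so that its columns have covariance

$$\Sigma_0=\Sigma+2\eta I,\qquad\text{where}\quad\Sigma=(1-r)I+r\mathbf 1\mathbf 1^{\mathsf T}.$$

Write $X=U+X'+W$, with independent Gaussian summands of column covariances $\eta I$, $\Sigma$ and $\eta I$. Replacing $\Sigma$ by $I$ gives $\bar P$. All information quantities below refer to $P$.

### A.1 From Divergence to Mutual Information

Condition on $U$. The probability of $\pi$ given $X'$ is a product $\prod_pg_{\pi,p}(X_p')$, since the rows of $W$ are independent. Its probability under $\bar P$ is $\prod_p\bar g_{\pi,p}$, where $\bar g_{\pi,p}=\mathbb Eg_{\pi,p}(X'_p)$.

The function $g_{\pi,p}/\bar g_{\pi,p}$ is a probability density relative to the law of $X'_p$. Nonnegativity of divergence therefore gives

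$$I(X'_p;\Pi)\ge\mathbb E\log\frac{g_{\Pi,p}(X'_p)}{\bar g_{\Pi,p}}.$$

Sum over $p$ and subtract $I(X';\Pi)=\mathbb E\log\big(\prod_pg_{\Pi,p}(X_p')/P(\Pi)\big)$. The right side becomes the divergence between the two conditional laws of $\Pi$. Averaging over $U$, and using convexity and the chain rule, we obtain

$$D(P_\Pi\|\bar P_\Pi)\le\sum_{p=2}^Q\Phi_p,\qquad \Phi_p=I(X'_p;\Pi\mid U)-I(X'_p;\Pi\mid U,X'_{<p}). \tag{5}$$

### A.2 A Fisher Information Matrix

For $0\prec C\preceq\Sigma_0$, write $X=y+\xi$ with independent Gaussian summands, where the columns of $\xi$ have covariance $C$. Let $h_\pi^C(y)=\Pr(X\in A^\pi\mid y)$, which is smooth and positive. Define

$$\mathcal H(C)=H(\Pi\mid y),\qquad \mathbf J(C)_{pq}=\mathbb E\sum_\pi\frac{\langle\nabla_ph_\pi^C,\nabla_qh_\pi^C\rangle}{h_\pi^C},$$

where $\nabla_p$ is the gradient in row $p$. The identity in the next lemma is a form of the de Bruijn identity; compare [14].

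LEMMA 3. *Let $\lambda_0=1-r+2\eta$, the least eigenvalue of $\Sigma_0$.*

*(i) If $0\prec C\preceq C+M\preceq\Sigma_0$, then $0\preceq\mathbf J(C+M)\preceq\mathbf J(C)$ and*

$$\mathcal H(C+M)-\mathcal H(C)=\tfrac12\int_0^1\operatorname{tr}\big(M\,\mathbf J(C+aM)\big)\,da.$$

*(ii) There are nonincreasing functions $J_q\ge0$ such that $\mathbf J(\operatorname{diag}(d_q))=\operatorname{diag}(J_q(d_q))$ whenever all $d_q\in(0,\lambda_0]$.*

*(iii) The numbers $H_q=\frac12\int_0^{\lambda_0}J_q$ satisfy $\sum_qH_q\le H$ and $J_q(d)\le2H_q/d$.*

PROOF. (i) Start from the variable $y$ associated with $C+M$. Add an independent Brownian motion whose columns are independent with covariance $tM$, and call the result $y_t$. Then $h_t=h_\pi^{C+(1-t)M}(y_t)$ is a martingale with

$$d\langle h\rangle_t=\sum_{p,q}M_{pq}\langle\nabla_ph,\nabla_qh\rangle\,dt.$$

Apply Itô's formula to $h_t\log h_t$, take expectations, and sum over $\pi$ to get the identity. The integrands are bounded, since Cauchy–Schwarz gives $|\nabla h|^2\le n\operatorname{tr}(C^{-1})\,h$. The matrix inequality follows from $h^{C+M}_\pi(y_0)=\mathbb E[h_\pi^C(y_1)\mid y_0]$ and convexity of $(z,h)\mapsto|z|^2/h$.

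(ii) For diagonal $C$, we have $h_\pi=\prod_qh_{\pi,q}(y_q)$. If $p\ne q$, then $\langle\nabla_ph_\pi,\nabla_qh_\pi\rangle/h_\pi=\nabla_p\cdot\nabla_qh_\pi$. These terms sum to zero because $\sum_\pi h_\pi=1$. On the diagonal,

$$\mathbf J(C)_{pp}=\mathbb E\sum_\pi\frac{|\nabla h_{\pi,p}(y_p)|^2}{h_{\pi,p}(y_p)}\,\mathbf 1\{X_q\in A_q^\pi\text{ for all }q\ne p\}.$$

The variables $y_p$ and $(X_q)_{q\ne p}$ have joint column covariance $\Sigma_0-d_pe_pe_p^{\mathsf T}$. Hence this entry depends only on $d_p$. It is nonincreasing by (i).

(iii) Apply (i) between $tI$ and $\lambda_0I$, use $0\le\mathcal H\le H$, and let $t\downarrow0$. The pointwise bound follows from monotonicity. □

### A.3 Comparison at a Common Covariance

Fix $p\ge2$. Given any $k\ge1$ rows of $X'$, the remaining rows have column covariance $(1-r)I+r_k\mathbf 1\mathbf 1^{\mathsf T}$, where $r_k=r(1-r)/(1+(k-1)r)$. Put $\tau=r-r_{p-1}$, so that

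$$0\le\tau\le(p-1)r^2\le\delta r .$$

Let $\Sigma'$ be the $Q\times Q$ column covariance of $X'$ given $X'_{<p}$. Let $\mathbf 1_<$ and $\mathbf 1_>$ indicate the indices below and above $p$. Define

$$u=\Sigma e_p=e_p+r\mathbf 1_<+r\mathbf 1_>,\qquad v=\frac{\Sigma'e_p}{\sqrt{1-\tau}}=\sqrt{1-\tau}\,e_p+r'\mathbf 1_>,$$

where $r'=(r-\tau)/\sqrt{1-\tau}\in[r-\tau,r]$.

Conditioning on $X'_p$ changes $\Sigma$ to $\Sigma-uu^{\mathsf T}$ and $\Sigma'$ to $\Sigma'-vv^{\mathsf T}$. By Lemma 3(i),

$$\Phi_p=\tfrac12\int_0^1\Big[u^{\mathsf T}\mathbf J(\eta I+\Sigma-auu^{\mathsf T})u-v^{\mathsf T}\mathbf J(\eta I+\Sigma'-avv^{\mathsf T})v\Big]da.$$

Conditioning reduces covariance, so $\Sigma'\preceq\Sigma$ and $\Sigma'-vv^{\mathsf T}\preceq\Sigma-uu^{\mathsf T}$. Hence the matrix $C_a=\eta I+a(\Sigma-uu^{\mathsf T})+(1-a)\Sigma'$ satisfies

$$\eta I+\Sigma'-avv^{\mathsf T}\preceq C_a\preceq\eta I+\Sigma-auu^{\mathsf T}.$$

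Monotonicity of $\mathbf J$ now yields

$$\Phi_p\le\tfrac12\int_0^1\big[u^{\mathsf T}\mathbf J(C_a)u-v^{\mathsf T}\mathbf J(C_a)v\big]\,da. \tag{6}$$

Next we place $C_a$ between two diagonal matrices $D^-\preceq C_a\preceq D^+$. With $\omega=2\delta r/\eta\le r$, their entries are as follows.

| Index | $d_q^-$ | $d_q^+$ |
|---|---|---|
| $q<p$ | $\eta+(1-r)a$ | $d_q^-+\delta$ |
| $q=p$ | $\eta+(1-\tau)(1-a)-\omega$ | $d_p^-+2\omega$ |
| $q>p$ | $1-r+\eta/2$ | $\lambda_0$ |

To verify this, split $C_a$ into three parts.

- A diagonal part has entries $\eta+(1-r)a$, $\ \eta+(1-\tau)(1-a)$ and $\eta+1-r$ in the three cases.
- The part $ar_1(\mathbf 1_<+\mathbf 1_>)(\mathbf 1_<+\mathbf 1_>)^{\mathsf T}+(1-a)r_{p-1}\mathbf 1_>\mathbf 1_>^{\mathsf T}$ is positive semidefinite, vanishes in row $p$, and has norm at most $\delta$.
- The cross term $(1-a)r_{p-1}(e_p\mathbf 1_>^{\mathsf T}+\mathbf 1_>e_p^{\mathsf T})$ has quadratic form bounded in absolute value by $2r|z_p|\,|\sum_{q>p}z_q|\le\omega z_p^2+(\eta/2)\sum_{q>p}z_q^2$.

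Since $\delta\le\eta/2$, these bounds give the table. All its entries lie in $[\eta/2,\lambda_0]$.

By Lemma 3, $\mathbf J(C_a)=\mathbf J(D^-)-\Delta$ with $0\preceq\Delta\preceq\Gamma$, where $\Gamma=\mathbf J(D^-)-\mathbf J(D^+)$ is diagonal. Write $\|z\|_\Gamma^2=z^{\mathsf T}\Gamma z$. Since $u^{\mathsf T}\Delta u-v^{\mathsf T}\Delta v=(u-v)^{\mathsf T}\Delta(u+v)$, the integrand in (6) is at most

$$\sum_q(u_q^2-v_q^2)J_q(d_q^-)+\|u-v\|_\Gamma\,\|u+v\|_\Gamma. \tag{7}$$

### A.4 Summation over the Sensors

Consider the first term of (7). For every $q$, we have $\frac12\int_0^1J_q(d_q^-)\,da\le H_q/(1-r)$. This follows by substitution for $q\le p$ and from Lemma 3(iii) for $q>p$.

The coefficients $u_q^2-v_q^2$ are at most $r^2$, $(p-1)r^2$ and $2\delta r^2$ in the three cases. When we sum over $p$, the first two cases give $H_q$ the total weight $[(Q-q)+(q-1)]r^2$. The first term therefore contributes at most

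$$\frac{1+2\delta}{1-r}\,(Q-1)r^2H \tag{8}$$

to (5).

For the second term, let $\gamma_q=\int_0^1\Gamma_{qq}\,da$. A nonnegative nonincreasing function $J$ satisfies

$$\int_0^1[J(x+ca)-J(x+ca+t)]\,da\le\frac tc\,J(x)\qquad(c,t>0).$$

Together with $J_q(\eta/2)\le4H_q/\eta$, this gives

$$\gamma_q\le\frac{8\delta}\eta H_q\quad(q<p),\qquad\gamma_p\le\frac{32\delta r}{\eta^2}H_p.$$

For $q>p$, we have $\gamma_q\le J_q(1/2)\le4H_q$. In particular, $\gamma_q\le4H_q$ for all $q$.

The entries of $u-v$ equal $r$ for $q<p$ and lie in $[0,\delta r]$ otherwise. The entries of $u+v$ lie in $[0,2r]$, except for entry $p$, which is at most $2$. Hence

$$\int_0^1\|u-v\|_\Gamma^2\,da\le\frac{9r^2\delta}\eta H,\qquad\int_0^1\|u+v\|_\Gamma^2\,da\le\frac{128\,\delta r}{\eta^2}H_p+16r^2H.$$

Their sums over $p$ are at most $9Qr^2\delta H/\eta$ and $144Qr^2H/\eta^2$. By Cauchy–Schwarz, the second term contributes at most

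$$18\,Qr^2H\sqrt{\delta/\eta^3}\le18\sqrt2\,\eta\,Qr^2H$$

to (5). Adding (8), and using $r=(1+2\eta)\rho$ and $Q\le2(Q-1)$, proves Lemma 2. □

## Appendix B: Correctness of Select and Sum

PROOF OF THEOREM 2. The protocol sends $mLb+O(mQ\log K)$ bits, which is $(1+\epsilon/2+o(1))B_0$ by (I2). It uses $mL2^b=O(KB_0)$ frames. Since $\log N\le K$, we have $mL=O(K^3)$. The scores take $O(mQN)$ arithmetic operations.

We first restrict $S$ to a set of probability $1-o(1)$. By Lemma 1, we may assume that $\max_f\|\Sigma_S^f\|\le(1+o(1))s^2$. Given whether $j\in S$, the set $S\setminus\{j\}$ is a uniform sample of $K-1$ or $K$ other bearings. By the scalar bound of Sect. 2 and a union bound, we may also assume that

$$\max_j\Big|\sum_{l\in S\setminus\{j\}}G_{jl}-K\bar G_j\Big|\le\mu+2\mu\sqrt{K\log N}=o(1). \tag{9}$$

Fix such an $S$, and put $x=(b-\sqrt b)\log2$. The real part of a sample is $\mathcal N(0,s^2/2)$, so it exceeds $s\sqrt x$ with probability at least $c\,e^{-x}/\sqrt x$ for an absolute $c>0$. A block contains no such sample with probability at most $\exp(-c\,2^{\sqrt b}/\sqrt b)$. There are $O(2^{3b})$ blocks. Thus, with probability $1-o(1)$,

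$$|V_{ip_i}|\ge Ls\sqrt x\quad\text{for all }i. \tag{10}$$

Now condition on each leader's samples in its own rounds, and assume (10). The selected indices depend only on these samples. Hence (2) gives

$$V_{iq}=\frac{V_{ip_i}}{Ks^2}\sum_{l\in S}\phi_{iq}(l)+\xi_{iq}\qquad(q\ne p_i).$$

The vectors $\xi_i$ are independent centered circular Gaussians whose covariances have norm at most $L\|\Sigma_S^{f_i}\|$. By (9), the scores before quantization therefore satisfy

$$\widehat\theta_j=\mathbf 1\{j\in S\}+g_j+o(1) \tag{11}$$

uniformly in $j$, where $g_j$ is centered Gaussian with

$$\operatorname{Var}g_j\le\frac{K^2s^4}{m^2(Q-1)^2}\cdot m\cdot\frac{(1+o(1))Ls^2(Q-1)}{2L^2s^2x}\le\frac{1+o(1)}{(2+\epsilon)\log(N/K)}.$$

Quantization preserves (11) outside an event of vanishing probability. Indeed, $O(K^5)$ samples are used, and each has modulus above $K$ with unconditional probability $e^{-K^2/s^2}$. If none does, then $|V_{iq}|\le LK=O(K^4)$ and no clipping occurs. By (10), rounding then changes each ratio in (4) by $O(K^{-2})$ and each score by $O(1/K)$.

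Choose $\vartheta\in(0,1)$ with $\vartheta^2(1+\epsilon/2)>1$. Call $j\notin S$ *bad* if $g_j\ge\vartheta$, and call $j\in S$ *bad* if $g_j\le-(1-\vartheta)/2$. For some $c_\epsilon>0$, Gaussian tail bounds give these events probabilities at most $(K/N)^{1+c_\epsilon}$ and $(K/N)^{c_\epsilon}$, respectively. The expected number of bad indices is thus at most $2K(K/N)^{c_\epsilon}=o(K)$.

By (11), for large $N$ every source that is not bad outscores every empty bearing that is not bad. So either all of $S\setminus\widehat S$ or all of $\widehat S\setminus S$ is bad. These two sets have the same size, and therefore $\alpha\to1$. If $\log K=o(\log N)$, then $2K(K/N)^{c_\epsilon}\to0$, which gives exact recovery. □

## Appendix C: Incoherence of the Disk Array

PROOF OF THEOREM 3. The projection of $\mathbf x_q$ on a unit vector has a unimodal density bounded by $2/(\pi R)$. Also, $|\mathbf n_l-\mathbf n_j|\ge4/N$ for $j\ne l$. Thus $\tau_q=\mathbf x_q\cdot(\mathbf n_l-\mathbf n_j)$ has a unimodal density bounded by $N/R$. Integration by parts gives

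$$|\mathbb E\,e^{2\pi i\kappa\tau_q}|\le N/R\qquad(\kappa\ge1). \tag{12}$$

*Condition (I1).* The matrix $N^{-1}\Psi^f\Psi^{f*}$ has unit diagonal. By (12) and independence of the sensors, each off-diagonal entry has mean square at most $1/N+N^2/R^2$. Bounding the operator norm by the Frobenius norm gives

$$\mathbb E\nu^2\le FQ^2(1/N+N^2/R^2)\to0$$

in both configurations. Moreover, $Q\log(QF)\le Q\log N=o(K)$.

*Condition (I2).* Take $m=\lceil K\log^4N/Q\rceil$. Then $mQ\log K\le2K\log^4N\log K$, whereas $B_0\ge4K\log^5N\log K$. It remains to show that $\mu=O(1/(\sqrt K\log N))$ with probability $1-o(1)$.

Suppose first that $Q\ge2\sqrt K\log^2N$, so that $m\le Q$. Use the schedule $(p_i,f_i)=(i,1)$. With $z_q=e^{2\pi i\kappa_1\tau_q}$,

$$G_{jl}=\frac1{m(Q-1)}\operatorname{Re}\Big[\Big(\sum_{p\le m}\bar z_p\Big)\Big(\sum_{q\le Q}z_q\Big)-m\Big].$$

Given $\kappa_1$, the $z_q$ are independent, and $|\mathbb Ez_q|\le K^{-2}$ by (12). By Hoeffding's inequality, with probability $1-o(1)$ the two sums are $O(\sqrt{m\log N})$ and $O(\sqrt{Q\log N})$ for all $j\ne l$. Hence $\mu=O(\log N/\sqrt{mQ})$, as required.

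Otherwise we are in configuration (b), and $\frac12\sqrt K\log^2N\le m\le F$. Use the schedule $(p_i,f_i)=(1,i)$. Except with probability at most $Q^2N^2\cdot2KN/R=o(1)$, we have $|\tau_p-\tau_q|\ge K$ for all $p\ne q$ and $j\ne l$. Fix such positions. Then $G_{jl}$ is the real part of the average of the independent variables

$$\zeta_f=\frac1{Q-1}\sum_{q=2}^Qe^{2\pi i\kappa_f(\tau_q-\tau_1)},\qquad f=1,\dots,m.$$

Since $\kappa_f$ is uniform on $[1,2]$, they satisfy

$$|\zeta_f|\le1,\qquad|\mathbb E\zeta_f|\le\frac1K,\qquad\mathbb E|\zeta_f|^2\le\frac1{Q-1}+\frac1K\le\frac3Q.$$

Bernstein's inequality and a union bound give, with probability $1-o(1)$,

$$\mu=O\Big(\frac1K+\sqrt{\frac{\log N}{mQ}}+\frac{\log N}m\Big)=O\Big(\frac1{\sqrt K\log N}\Big).$$

Thus (I1) and (I2) hold uniformly on a set of deployments of probability $1-o(1)$, and Theorems 1 and 2 complete the proof. □
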